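\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Using a Projection to Simplify the Analysis of Altruistic Vehicles at On-ramps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish lane choices near a highway on-ramp can cause avoidable delay. Li, Brown and Horowitz studied how altruistic vehicles reduce this delay in a model with affine costs, where the selfish and the optimal flows are both interior and too few selfish vehicles bypass the merge. They determined when altruism decreases the social delay and when it minimizes it. For abundant altruistic vehicles sharing a bounded positive multiplicative measurement error, they also found an altruism level that minimizes the worst case delay. We give short, self-contained proofs of both theorems under the original assumptions. The equilibrium bypassing flow is the projection of the altruistic ratio onto an interval, and the first theorem can be read off from this formula. The second follows from the same formula and one reflection identity. The argument also determines all optimal altruism levels, and shows that there can be more than one.
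\end{abstract}

\section{Introduction}

Drivers who minimize their own delay generally do not minimize the delay of the traffic as a whole. Their aggregate behavior is described by the equilibrium of~\cite{wardrop}, and the classical remedy is to make them account for their marginal cost~\cite{beckmann}. In~\cite{chen}, partially altruistic users weigh their own delay against the delay they cause to others. In~\cite{sharma}, the amount of centrally controlled flow needed for any improvement is determined on parallel links with linear latencies. In~\cite{brown}, marginal cost tolls on fully utilized affine parallel networks are made robust to unknown price sensitivities by dividing them by the geometric mean of the sensitivity bounds.

In~\cite{li2020}, mainline vehicles approaching an on-ramp either stay \emph{steadfast} in their lane or \emph{bypass} the merge. Li, Brown and Horowitz~\cite{li2021} add altruistic vehicles to this affine model. They assume that the selfish bypassing proportion $\Phi$ and the optimal one $\Delta$ satisfy $0<\Phi<\Delta<1$, and prove two theorems. The first characterizes when altruism decreases or optimizes the social delay. The second gives the best altruism level against a common multiplicative error with known positive bounds, for altruistic ratios of at least $\Delta$. More recently, weaving ramps with several vehicle types are analyzed in~\cite{wang} by ordering the types by their thresholds, and adaptation dynamics for such ramps are studied in~\cite{paul}. In~\cite{yi}, networks with fully altruistic agents are treated by variational inequalities. We know of no earlier simplification of the two proofs in~\cite{li2021}.

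The first proof in~\cite{li2021} examines five possible locations of the equilibrium. The second splits on the sign of a configuration parameter, subdivides the altruistic ratios, computes a transition level for each ratio, and compares the resulting delay curves. In this work, we instead compare the bypassing flow with the altruistic ratio. This gives a single projection formula, from which the first theorem follows in two lines. The formula is monotone in both the ratio and the error, so the worst case involves only two flows. A reflection identity shows that the claimed altruism level places these two flows symmetrically about $\Delta$, which proves the second theorem. No transition levels or delay curves are needed, and no outside result is used.

The model, the two theorems, the threshold~\eqref{eq:X} and the equilibrium values collected in Lemma~\ref{lem} are due to~\cite{li2021}. The idea of balancing two extremes is used there and, for tolls, in~\cite{brown}. Our contribution is the shorter argument, together with the description of all optimal altruism levels.

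\section{The Model}

We recall the model of~\cite{li2021}. Lane 0 is the on-ramp, lane 1 is the mainline lane next to it, and lane 2 is used for bypassing. Lanes 0 and 2 carry fixed flows $n_0,n_2\geq0$ with $n_0+n_2=1$. Lane 1 carries a unit flow, of which a proportion $\alpha\in[0,1]$, the \emph{altruistic ratio}, is altruistic. Let $y$ and $z$ be the selfish and the altruistic bypassing flows. The pair $(y,z)$ is feasible if $0\leq y\leq1-\alpha$ and $0\leq z\leq\alpha$. We write $x:=y+z$ for the total bypassing flow, denoted $\hat x_1^{\rm b}$ in~\cite{li2021}.

The delays of steadfast, bypassing and lane 2 vehicles are
\begin{align*}
J_1^{\rm s}(x)&=K^{\rm s}(1-x)+B^{\rm s},\\
J_1^{\rm b}(x)&=K^{\rm b}x+B^{\rm b},\\
J_2(x)&=K_2x+B^{\rm b},
\end{align*}
and on-ramp vehicles experience the delay $J_1^{\rm s}$. Here
\begin{gather*}
K^{\rm s}=C_1^{\rm t}\mu+C_1^{\rm m}n_0,\qquad B^{\rm s}=C_1^{\rm t}\mu n_0,\\
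K^{\rm b}=C_2^{\rm t}\gamma+C_2^{\rm m}n_2,\qquad B^{\rm b}=C_2^{\rm t}n_2,
\end{gather*}
and $K_2=C_2^{\rm t}+C_2^{\rm m}n_2$. The non-negative coefficients $C_i^{\rm t},C_i^{\rm m},\mu,\gamma$ and the flows $n_0,n_2$ form the on-ramp configuration $G$. The social delay is
\begin{equation}\label{eq:soc}
J_{\rm soc}(x)=(1-x+n_0)J_1^{\rm s}+xJ_1^{\rm b}+n_2J_2,
\end{equation}
and $J_{\rm opt}$ is its minimum over $[0,1]$.

Selfish vehicles compare $J_1^{\rm s}$ with $J_1^{\rm b}$. Altruistic vehicles also give a weight $t\geq0$ to the delay they impose on others, and compare
\begin{align*}
\tilde J_1^{\rm s}(x)&=J_1^{\rm s}(x)+tK^{\rm s}(1-x+n_0),\\
\tilde J_1^{\rm b}(x)&=J_1^{\rm b}(x)+t(K^{\rm b}x+K_2n_2).
\end{align*}
With exact measurements, $t$ is the assigned \emph{altruism level} $\beta$. With a measurement error $e$, it is $\beta e$.

\begin{definition}\label{def:eq}
A feasible pair $(y,z)$ is a \emph{choice equilibrium} if each of the two classes has positive flow only on options that minimize its own cost at $x=y+z$.
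\end{definition}

\section{When Costs Are Measured Exactly}

Let $K:=K^{\rm s}+K^{\rm b}$. When $K>0$, let $\Phi:=(K^{\rm s}+B^{\rm s}-B^{\rm b})/K$, and let $\Delta$ be the minimizer over $\mathbb R$ of the quadratic $J_{\rm soc}$, whose leading coefficient is $K$. As in~\cite{li2021}, we work with the configurations
\[
\mathcal G:=\{G:K>0,\ 0<\Phi<\Delta<1\},
\]
where $K>0$ only ensures that $\Phi$ and $\Delta$ are defined. For $G\in\mathcal G$, these definitions give
\begin{align}
J_1^{\rm b}-J_1^{\rm s}&=K(x-\Phi),\label{eq:gap}\\
J_{\rm soc}(x)&=J_{\rm opt}+K(x-\Delta)^2.\label{eq:square}
\end{align}
Differentiating~\eqref{eq:soc}, and then using~\eqref{eq:gap} and~\eqref{eq:square}, we get
\begin{align}
\tilde J_1^{\rm b}-\tilde J_1^{\rm s}
&=(1-t)(J_1^{\rm b}-J_1^{\rm s})+tJ_{\rm soc}'\notag\\
&=K(1+t)\bigl(x-X(t)\bigr),\label{eq:agap}
\end{align}
where
\begin{equation}\label{eq:X}
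X(t):=\Delta+(\Delta-\Phi)\frac{t-1}{t+1}.
\end{equation}
The function $X$ is strictly increasing on $[0,\infty)$, with $X(0)=\Phi$ and $X(1)=\Delta$.

Call $\Phi$ the selfish threshold and $X(t)$ the altruistic threshold. By~\eqref{eq:gap} and~\eqref{eq:agap}, Definition~\ref{def:eq} says exactly that a class has bypassing vehicles only if $x$ is at most its threshold, and steadfast vehicles only if $x$ is at least its threshold.

\begin{lemma}\label{lem}
Let $G\in\mathcal G$, $\alpha\in[0,1]$ and $t\geq0$. A choice equilibrium exists, and at every choice equilibrium $x$ is the point of $[\Phi,X(t)]$ nearest to $\alpha$:
\begin{equation}\label{eq:proj}
x=\max\{\Phi,\min\{\alpha,X(t)\}\}.
\end{equation}
\end{lemma}

\begin{proof}
At an equilibrium, $x<\Phi$ would force $x=1$, and $x>X(t)$ would force $x=0$. Both contradict $0<\Phi<1$. Moreover, some selfish vehicles bypass if $x>\alpha$, and some altruistic vehicles stay steadfast if $x<\alpha$. Hence $x\in[\Phi,X(t)]$ and
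\begin{equation}\label{eq:cond}
x>\alpha\Rightarrow x=\Phi,\qquad x<\alpha\Rightarrow x=X(t).
\end{equation}
These conditions characterize the point of the interval nearest to $\alpha$.

Conversely, this point $x$ lies in $[0,1]$, so $z=\min\{\alpha,x\}$ and $y=x-z$ are feasible. They have $y>0$ only if $x>\alpha$, and $z<\alpha$ only if $x<\alpha$. By $x\in[\Phi,X(t)]$ and~\eqref{eq:cond}, they form an equilibrium.
\end{proof}

The first theorem of~\cite{li2021} now follows.

\begin{theorem}\label{thm:1}
Let $G\in\mathcal G$, $\alpha\in[0,1]$ and $t=\beta\in[0,1]$. At every choice equilibrium:
\begin{itemize}
\item $J_{\rm soc}(x)<J_{\rm soc}(\Phi)$ if and only if $\beta>0$ and $\alpha\in(\Phi,1]$;
\item $J_{\rm soc}(x)=J_{\rm opt}$ if and only if $\beta=1$ and $\alpha\in[\Delta,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $X(\beta)\leq\Delta$, the flow~\eqref{eq:proj} lies in $[\Phi,\Delta]$, where $J_{\rm soc}$ is strictly decreasing. Therefore
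\begin{align*}
J_{\rm soc}(x)<J_{\rm soc}(\Phi)&\iff\min\{\alpha,X(\beta)\}>\Phi,\\
J_{\rm soc}(x)=J_{\rm opt}&\iff\min\{\alpha,X(\beta)\}\geq\Delta.
\end{align*}
Here $X(\beta)>\Phi$ means $\beta>0$, and $X(\beta)\geq\Delta$ means $\beta=1$.
\end{proof}

Thus the number of altruistic vehicles and their degree of altruism each put a cap on how far the bypassing flow can rise above $\Phi$, and only the smaller cap matters.

\section{When Costs Are Measured with Error}

Now let $t=\beta e$, where the error $e$ is common to all altruistic vehicles and lies between known bounds $0<e_{\rm L}<e_{\rm U}$. As in~\cite{li2021}, any $\beta\geq0$ may be assigned in this setting, and the worst case is taken over the ratios $\alpha\geq\Delta$. Note that $J_{\rm opt}\geq K^{\rm s}(1-\Delta)^2+K^{\rm b}\Delta^2>0$.

\begin{definition}
For $G\in\mathcal G$, the \emph{price of anarchy} is
\[
PoA(\beta):=\sup_{e\in[e_{\rm L},e_{\rm U}]}\ \sup_{\alpha\in[\Delta,1]}\frac{J_{\rm soc}(x)}{J_{\rm opt}},
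\]
where $x$ is the equilibrium flow for $\alpha$ and $t=\beta e$. An altruism level is \emph{optimal} if it minimizes $PoA$ over $\beta\geq0$.
\end{definition}

Only the two extreme errors enter the proof. The interval may therefore be replaced by the support of any error distribution with these endpoints.

Set
\[
R:=\sqrt{\frac{e_{\rm U}}{e_{\rm L}}}>1,\qquad \Pi:=\frac{1-\Phi}{2\Delta-\Phi-1},
\]
with $\Pi:=\infty$ if the denominator vanishes. Let $\mathcal G_1:=\{G\in\mathcal G:0<\Pi<R\}$ and $\mathcal G_2:=\mathcal G\setminus\mathcal G_1$. For $t>0$, Equation~\eqref{eq:X} gives
\begin{align}
X(t)+X(1/t)&=2\Delta,\label{eq:reflect}\\
(1+t)(X(t)-1)&=t(2\Delta-\Phi-1)-(1-\Phi).\label{eq:one}
\end{align}
By~\eqref{eq:one}, we have $X(\Pi)=1<X(R)$ on $\mathcal G_1$, and $X(R)\leq1$ on $\mathcal G_2$. We can now prove the second theorem of~\cite{li2021}. The last sentence of the statement is an addition.

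\begin{theorem}\label{thm:2}
Let $G\in\mathcal G$ and $0<e_{\rm L}<e_{\rm U}$. The altruism level
\[
\beta^*:=\begin{cases}
1/(e_{\rm L}\Pi),&G\in\mathcal G_1,\\
1/\sqrt{e_{\rm L}e_{\rm U}},&G\in\mathcal G_2,
\end{cases}
\]
is optimal. The set of optimal levels is $[\beta^*,\infty)$ if $0<\Pi\leq R$, and $\{\beta^*\}$ otherwise.
\end{theorem}

\begin{proof}
For $\alpha\geq\Delta$, Equation~\eqref{eq:proj} reads $x=\min\{\alpha,X(\beta e)\}$. Its smallest and largest values over $\alpha$ and $e$ are
\[
x_{\rm L}=\min\{\Delta,X(\beta e_{\rm L})\},\quad
x_{\rm U}=\min\{1,X(\beta e_{\rm U})\}.
\]
By~\eqref{eq:square}, $PoA(\beta)=1+KD(\beta)^2/J_{\rm opt}$, where
\[
D(\beta):=\max\{\Delta-x_{\rm L},\ x_{\rm U}-\Delta\}\geq0.
\]

Let $m:=\Pi$ on $\mathcal G_1$ and $m:=R$ on $\mathcal G_2$. Then $X(m)=\min\{1,X(R)\}>\Delta$, so $m>1$. We have $\beta^*e_{\rm L}=1/m$ and $\beta^*e_{\rm U}=R^2/m\geq R$, with equality on $\mathcal G_2$. At $\beta=\beta^*$, therefore,
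\[
x_{\rm L}=X(1/m),\qquad x_{\rm U}=\min\{1,X(R)\}=X(m).
\]
By~\eqref{eq:reflect}, the two terms in $D(\beta^*)$ are equal. Lowering $\beta$ from $\beta^*$ strictly increases the first term, and raising it cannot decrease the second. Hence $\beta^*$ is optimal, and no smaller level is.

Finally, by~\eqref{eq:one}, $0<\Pi\leq R$ holds exactly when $X(R)\geq1$, that is, when $x_{\rm U}=1$ at $\beta^*$. In that event, raising $\beta$ leaves the second term fixed and does not increase the first, so $D$ is unchanged. Otherwise, raising $\beta$ from $\beta^*$ strictly increases the second term.
\end{proof}

Theorem~\ref{thm:2} shows that the level given in~\cite{li2021} is always the smallest optimal one, but on $\mathcal G_1$ it is not the only one. Such configurations exist. Take $n_0=n_2=1/2$, $C_1^{\rm t}=C_2^{\rm t}=\mu=1$, $C_1^{\rm m}=22$ and $C_2^{\rm m}=\gamma=2$. Then $J_{\rm soc}(x)=15x^2-29x+19$, $\Phi=4/5$, $\Delta=29/30$ and $\Pi=3/2$. With $e_{\rm L}=1$ and $e_{\rm U}=4$, every $\beta\geq2/3$ is optimal.

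\section{Conclusion}

For the affine on-ramp model with $0<\Phi<\Delta<1$, we derived both theorems of~\cite{li2021} from one projection formula for the equilibrium flow. The conditions for decreasing and optimizing the social delay are read off from this formula. Under a common bounded positive error and for $\alpha\geq\Delta$, the smallest optimal altruism level places the two extreme flows symmetrically about the social optimum.

\begin{thebibliography}{10}

\bibitem{wardrop}
J.~G. Wardrop, ``Some theoretical aspects of road traffic research,'' \emph{Proceedings of the Institution of Civil Engineers}, vol.~1, no.~3, pp.~325--362, 1952.

\bibitem{beckmann}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten, \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem{chen}
P.-A. Chen and D.~Kempe, ``Altruism, selfishness, and spite in traffic routing,'' in \emph{ACM Conference on Electronic Commerce}, 2008.

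\bibitem{sharma}
Y.~Sharma and D.~P. Williamson, ``Stackelberg thresholds in network routing games or the value of altruism,'' \emph{Games and Economic Behavior}, vol.~67, pp.~174--190, 2009.

\bibitem{brown}
P.~N. Brown and J.~R. Marden, ``The robustness of marginal-cost taxes in affine congestion games,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~8, 2017.

\bibitem{li2020}
R.~Li, J.~Liu, and R.~Horowitz, ``A game-theoretic model for aggregate lane choice behavior of highway mainline vehicles at the vicinity of on-ramps,'' in \emph{American Control Conference}, 2020, pp.~5376--5381.

\bibitem{li2021}
R.~Li, P.~N. Brown, and R.~Horowitz, ``Employing altruistic vehicles at on-ramps to improve the social traffic conditions,'' arXiv:2107.08339, 2021.

\bibitem{wang}
K.~Wang, H.~He, and R.~Li, ``When altruism meets autonomy: Managing bottleneck congestion with strategic autonomous vehicles,'' arXiv:2604.21941, 2026.

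\bibitem{paul}
S.~Paul, K.~Wang, R.~Li, and J.~V. Deshmukh, ``Agent-based evolutionary dynamics for mixed autonomy weaving ramps,'' arXiv:2609.36424, 2026.

\bibitem{yi}
L.~Yi and E.~Wei, ``Routing equilibrium in mixed-autonomy traffic networks with altruistic autonomous agents,'' arXiv:2605.23782, 2026.

\end{thebibliography}

\end{document}
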